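# How many efficient solutions determine the stability radius of a multicriteria Boolean problem?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the stability radius of a linear Boolean problem with $n$ variables and $m$ criteria from below by comparing each inefficient solution with $k$ efficient ones at a time. We ask how large $k$ must be, in the worst case, for this bound to be within a factor $\alpha$ of the radius. The number $m$, the norm $l_p$ ($p<\infty$) in the solution space and the norm $l_q$ in the criteria space are fixed, and $n\to\infty$. There is a threshold $\gamma\in[\frac34m^{1/p},m^{1/p}]$ such that $k=\Theta(n)$ for $\alpha>\gamma$, while $k\ge\exp(n^c)$ for $\alpha<\gamma$, with $c>0$ depending on $\alpha$. For fixed $\alpha>1$ close enough to 1, the answer is $\Theta(n)$ for one criterion, $\exp(n^{1/2+o(1)})$ for two, and $\exp(\Theta(n))$ for three or more.

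**Mathematics subject classification:** 90C09, 90C29, 90C31, 52A35.

**Keywords and phrases:** Boolean programming, Pareto set, stability radius, Hölder norm, Helly-type theorem.

## 1 Introduction

The data of a discrete optimization problem are seldom exact, and a small error in them can create new optimal solutions. The stability radius measures how large an error is harmless. Its theory for one criterion goes back to [1, 2]. For the Pareto set there is a formula in the Chebyshev norm [3], whereas for Hölder norms the known results are mostly two-sided bounds (see e.g. [4–6]).

The lower bound of Emelichev, Kuzmin and Mychkov [5] compares an inefficient solution with one efficient competitor at a time. It is exact when there is only one efficient solution [4], and by [5] it is always within a factor $n^{1/p}m^{1/q}$ of the radius. What is gained by using $k$ competitors at a time, and how large must $k$ be for a prescribed accuracy? We have not found this question in the literature. It belongs with Helly-type theorems [7] and their approximate versions [8]. For one criterion it is answered by Helly's theorem itself. For several criteria, the perturbations that let a solution escape one competitor form a nonconvex set.

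For fixed $m$, $p<\infty$ and $q$, we find the exact threshold between the accuracy attainable with linearly many competitors and the accuracy that needs superpolynomially many. We also show that, at high accuracy, problems with one, two and three criteria behave in three different ways.

Some ideas in the proofs come from other fields. Sampling in a matrix game is used as in [9]. The conversion of a gap example into a product construction follows the pattern of [10], with a "first marked element" rule resembling min-wise hashing [11]. Conditioning on an event of probability $\exp(-n^{1/2+o(1)})$ parallels the reweighting in [12].

## 2 Problem statement and basic definitions

Let $N_m=\{1,\dots,m\}$, $X\subseteq\{0,1\}^n$, and let $C\in\mathbf R^{m\times n}$ have rows $C_i$. Consider the problem $Cx\to\min_{x\in X}$. A solution $x'$ *dominates* $x$ if $Cx'\le Cx$ and $Cx'\ne Cx$. The undominated solutions are *efficient* and form the Pareto set $P^m(C)$. We assume that the problem is non-trivial, i.e. $P^m(C)\ne X$. The *competitors* of an inefficient solution $x$ are the efficient solutions dominating it. They form a nonempty set $P^m(x,C)$.

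Matrices are measured by $\|C\|=\|(\|C_1\|_p,\dots,\|C_m\|_p)\|_q$. The *stability radius* is
$$\rho=\rho(X,C)=\inf\{\|C'\|:\ P^m(C+C')\not\subseteq P^m(C)\}.$$
For $k\ge1$ put
$$\varphi_k=\min_{x\in X\setminus P^m(C)}\ \max_{Y\subseteq P^m(x,C),\ 1\le|Y|\le k}\ \rho(Y\cup\{x\},C).$$
Lemma 1 below shows that $\varphi_1\le\varphi_2\le\dots\le\varphi_{2^n}=\rho$, and that $\varphi_1$ is the lower bound $\varphi^m(p)$ of [5].

For $\alpha\ge1$, let $h(n,\alpha)$ be the least $k$ such that
$$\varphi_k\le\rho\le\alpha\varphi_k$$
for every non-trivial problem with $m$ criteria and $n$ variables. This number is nondecreasing in $n$, since one may add variables that vanish on $X$.

Unless stated otherwise, $m$, $p\in[1,\infty)$, $q\in[1,\infty]$ and $\alpha$ are fixed. Constants may depend on them. Vector inequalities, including strict ones, are meant in every component.

A nonnegative matrix $T$ with $m$ rows *covers* a pair $(a,d)$, where $a\ge0$ and $d\in\mathbf R^m$, if $T_ia\ge d_i$ for at least one $i$. Otherwise it *fails* the pair. A set $S$ of columns is identified with its indicator vector, and $T_i(S)=\sum_{j\in S}T_{ij}$. For a family $\mathcal F$ of pairs, $\kappa(\mathcal F)$ is the infimum of the norms of matrices covering all its members.

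It remains to define the threshold. Let $\Xi$ be a random nonnegative $m\times\nu$ matrix with finitely many values. Let $|\Xi|$ be the norm of the matrix with entries $(\mathsf E\,\Xi_{ij}^p)^{1/p}$. Call $(a,d)$ *admissible* for $\Xi$ if there are a random matrix $\Xi'$ and a random index $\iota\in N_m$ such that each column of $\Xi'$ has the law of the corresponding column of $\Xi$, and
$$\mathsf E[\Xi'_ia\mid\iota=i]\ge d_i\quad\text{whenever }\Pr(\iota=i)>0.$$
Let $\tau(\Xi)$ be the value of $\kappa$ on the family of all admissible pairs, and put
$$\gamma=\gamma(m,p,q)=\sup_{\nu,\ |\Xi|>0}\ \tau(\Xi)/|\Xi|.$$

We use two standard inequalities [13].

- *Hoeffding's inequality.* A sum of independent variables with ranges of lengths $c_j$ deviates from its mean by $u$ in a given direction with probability at most $\exp(-2u^2/\sum c_j^2)$.
- *The Efron–Stein inequality.* If a function of $t$ independent variables changes by at most 1 when one variable changes, its variance is at most $t$.

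## 3 Auxiliary statements

Let $S(x,x')$ be the set of positions where $x$ and $x'$ differ, and let
$$\mathcal F(x)=\{(S(x,x'),\,C(x-x')):\ x'\in P^m(x,C)\}.$$

**Lemma 1.** *For all $p,q\in[1,\infty]$ we have $\rho=\min_{x\in X\setminus P^m(C)}\kappa(\mathcal F(x))$.*

*Proof.* Suppose an inefficient $x$ becomes efficient for $C+C'$. For each $x'$ there is an $i$ with $(C_i+C'_i)(x-x')\le0$. Hence the matrix $(|C'_{ij}|)$ covers $\mathcal F(x)$.

Conversely, let $T$ cover $\mathcal F(x)$, let $\delta>0$, and put $C'_{ij}=(T_{ij}+\delta)(1-2x_j)$. Then $C'_i(x-x')<-T_i(S(x,x'))$ for $x'\ne x$. So after the perturbation $x$ is strictly better than each competitor in some criterion. The same holds for the other members of $P^m(C)$, since it held before the perturbation. Thus either $x$ becomes efficient, or it is dominated by an efficient solution outside $P^m(C)$. Let $\delta\to0$. $\square$

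Applying the lemma to $Y\cup\{x\}$ gives
$$\varphi_k=\min_x\max\{\kappa(\mathcal G):\ \mathcal G\subseteq\mathcal F(x),\ |\mathcal G|\le k\}.$$
For a single pair, Hölder's inequality gives $\kappa=\min_id_i/|S|^{1-1/p}$, so $\varphi_1=\varphi^m(p)$.

To prove $h(n,\alpha)\le k$, it therefore suffices to show the following: if every $k$ pairs of $\mathcal F=\mathcal F(x)$ have a cover of norm at most $r>0$, then $\kappa(\mathcal F)\le\alpha r$. By rescaling $C$, we may give $r$ any convenient value.

**Lemma 2.** *Let $0<\varepsilon<1$, $r=mn^{1/p}/\varepsilon$ and $W=2m^2n/\varepsilon$. Suppose every $k$ pairs of $\mathcal F=\mathcal F(x)$ have a cover of norm at most $r$. Then there are a vector $b$ with $\|b\|_q\le(1+2\varepsilon)r$ and a random matrix $U$ with positive integer entries such that:*

- *always $\|U_i\|_p\le b_i$ for all $i$, and $\sum_{ij}U_{ij}\le W$;*
- *$U$ fails each pair of $\mathcal F$ with probability at most $An/k$, where $A=A(m,\varepsilon)$.*

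*Proof.* Let $\mathcal U$ be the set of positive integer matrices of norm at most $(1+\varepsilon)r$. The all-ones matrix has norm at most $\varepsilon r$. So rounding up shows that every $k$ pairs are covered by a member of $\mathcal U$. By Hölder's inequality, the entries of a member of $\mathcal U$ sum to at most $W$. Hence $|\mathcal U|\le2^W$.

By the minimax theorem there is a number $\delta$ with two properties. Some random member of $\mathcal U$ fails each pair with probability at most $\delta$. For some random pair, each member of $\mathcal U$ fails it with probability at least $\delta$. Draw $k$ independent copies of this pair. Some member of $\mathcal U$ always covers them all, so $1\le2^We^{-\delta k}$ and $\delta\le W/k$.

Round the row norms of the random matrix up to multiples of $n^{1/p}$. The resulting vector has $l_q$-norm at most $(1+2\varepsilon)r$ and takes at most $\lceil2m/\varepsilon\rceil^m$ values. Condition on its most likely value $b$. $\square$

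**Lemma 3.** *Let $\mathcal F$ be a family of pairs $(S,d)$, $S\subseteq N_M$. Suppose the vectors $d$ take $L$ pairwise incomparable values, with all components at least 1. Let $0<\varepsilon<1$ and $(1-\varepsilon)R>\alpha r>0$. Assume that:*

- *no matrix of norm less than $R$ covers $\mathcal F$;*
- *some random nonnegative matrix $U$ satisfies $\Pr(\|U\|\le r)\ge1/2$ and fails each pair with probability at most $\delta>0$.*

*Then $h(n,\alpha)\ge1/(2\delta)$ for $n\ge M+L\lceil m(R/\varepsilon)^p\rceil$.*

*Proof.* Let the first $M$ columns of $C$ be zero. For each value $d$, add $\lceil m(R/\varepsilon)^p\rceil$ variables, called its *tags*, with columns $-d$. Let $X$ consist of $0$ and the indicators of all sets $S\cup\{j\}$, where $(S,d)\in\mathcal F$ and $j$ is a tag of $d$. By incomparability, $0$ is the only inefficient solution. The family $\mathcal F(0)$ consists of the pairs $(S\cup\{j\},d)$.

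For $k<1/(2\delta)$, the union bound gives $\varphi_k\le r$.

Suppose $T$ covers $\mathcal F(0)$ and $\|T\|<(1-\varepsilon)R$. Since $\sum T_{ij}^p<mR^p$, every $d$ has a tag whose column in $T$ is at most $\varepsilon\mathbf 1\le\varepsilon d$. The first $M$ columns of $T/(1-\varepsilon)$ then cover $\mathcal F$, a contradiction. So $\rho\ge(1-\varepsilon)R>\alpha\varphi_k$. $\square$

In all our applications $L$ and $\varepsilon$ are constants and $R=O(M^{1/p})$. Hence $O(M)$ variables suffice.

The last lemma says that the mean of a function of $t$ variables can be nearly reproduced, from above, while varying only $O(\sqrt t)$ of them.

**Lemma 4.** *For each $\varepsilon>0$ there is $B=B(m,\varepsilon)$ with the following property. Let $Z$ be a finite probability space, and let $F:Z^t\to\mathbf R_+^m$ satisfy $\mathsf E\|F\|_1\le1$. Then there are $I\subseteq N_t$, $z^0\in Z^t$, and a distribution $\mu$ on the points agreeing with $z^0$ outside $I$, such that:*

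- *$|I|\le B\sqrt t$ and $\mathsf E_\mu F\le\mathsf EF+\varepsilon\mathbf 1$;*
- *the $\mu$-law of $(z_l)_{l\in I}$ has density at most $B2^t$ with respect to the product measure.*

*Proof.* Take $\eta\le\min(1/4,\varepsilon/5)$ with $1/\eta$ an integer. Cut $[0,1/\eta)^m$ into $L$ cubes of side $\eta$. Let $\Omega_u$ be those of their preimages under $F$ that have probability at least $\eta/L$. By Markov's inequality, these sets have total probability at least $1-2\eta$. Let the weights $c_u$ be proportional to $\Pr(\Omega_u)$ and sum to 1. For any points $z^u\in\Omega_u$,
$$\sum_uc_uF(z^u)\le\frac{\mathsf EF}{1-2\eta}+\eta\mathbf 1\le\mathsf EF+\varepsilon\mathbf 1.\tag{1}$$

Let $\Omega'_u$ consist of those $z\in\Omega_u$ for which, for every $I$, the conditional probability of $\Omega_u$ given the coordinates of $z$ outside $I$ is at least $\eta/(L2^{t+1})$. Each $I$ excludes probability at most $\eta/(L2^{t+1})$. Hence $\Pr(\Omega'_u)\ge\eta/(2L)$.

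The Hamming distance to $\Omega'_u$ has variance at most $t$ and vanishes on $\Omega'_u$. So its mean is at most $\sqrt{2Lt/\eta}$. Choose $z^0$ whose distances to the sets $\Omega'_u$ sum to at most $L\sqrt{2Lt/\eta}$. Choose a nearest point in each $\Omega'_u$, and let $I$ be the set of positions where one of these points differs from $z^0$.

Let $\mu_u$ be the product measure conditioned on $\Omega_u$ and on agreement with $z^0$ outside $I$. Its density on the coordinates in $I$ is at most $L2^{t+1}/\eta$. By (1), $\mu=\sum c_u\mu_u$ is as required. $\square$

## 4 Estimates of the number of competitors

**Theorem 1.** *We have $\frac34m^{1/p}\le\gamma\le m^{1/p}$. Moreover, $\gamma=m^{1/p}$ if and only if $m=1$, $p=1$ or $q=\infty$.*

*Proof.* Let $H_{ij}(\theta)$ be the mean over $[0,\theta]$ of the decreasing rearrangement of $\Xi_{ij}$. Jensen's inequality gives $\theta H_{ij}(\theta)^p\le\mathsf E\,\Xi_{ij}^p$.

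For any positive probability vector $(\theta_i)$, the matrix $T_{ij}=H_{ij}(\theta_i)$ covers all admissible pairs. Indeed, some $i$ has $\Pr(\iota=i)\ge\theta_i$, and then $\mathsf E[\Xi'_{ij}\mid\iota=i]\le T_{ij}$ for all $j$. Taking $\theta_i=1/m$ gives $\gamma\le m^{1/p}$.

For the lower bounds, let $\nu=1$ and $0<\omega\le1$. Let $\Xi$ equal each unit vector $e_i$ with probability $\omega/m$, and $0$ otherwise. Then $|\Xi|=m^{1/q}(\omega/m)^{1/p}$. If a vector $t$ covers all admissible pairs, then
$$\sum_{i:\,t_i<1}\frac{\omega}{mt_i}\le1.\tag{2}$$
Otherwise there is a probability vector $\theta$, supported on $\{i:t_i<1\}$, with $\theta_it_i<\omega/m$ for all $i$. Couple $\iota\sim\theta$ with $\Xi$ so that $\Pr(\iota=i,\Xi=e_i)\ge\min(\theta_i,\omega/m)$. Then $\mathsf E[\Xi_i\mid\iota=i]>t_i$ whenever $\theta_i>0$. This produces an admissible pair that $t$ fails.

From (2) and $t_i\ge1-1/(4t_i)$ we get $\sum t_i\ge m(1-1/(4\omega))$. Hence $\tau(\Xi)\ge m^{1/q}(1-1/(4\omega))$. The choice $\omega=1$ gives $\gamma\ge\frac34m^{1/p}$. For $p=1$, the choice $\omega=1/2$ gives $\gamma\ge m$. For $\omega=1$, inequality (2) also forces some $t_i\ge1$, which settles $q=\infty$ and $m=1$.

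Finally, let $m\ge2$, $p>1$ and $q<\infty$. For small $\sigma>0$, define $\theta_\pm$ by $\theta_-=(1-\sigma)\theta_+$ and $\theta_-+\theta_+=2/m$. Consider an entry that is not identically zero. The mean of its rearrangement over $[\theta_-,\theta_+]$ equals $uH_{ij}(\theta_-)$ for some $u\in[0,1]$. By Jensen's inequality,
$$\frac{\theta_-H_{ij}(\theta_-)^p+\theta_+H_{ij}(\theta_+)^p}{\mathsf E\,\Xi_{ij}^p}\le\frac{1-\sigma+(1-\sigma+\sigma u)^p}{1-\sigma+\sigma u^p}=2-\sigma\big[2u^p-1+p(1-u)\big]+O(\sigma^2).$$
The bracket is positive on $[0,1]$, because $p>1$ and $u^p\ge1-p(1-u)$. So the ratio is at most $2-2c\sigma$ for some $c>0$.

Put $b_i^p=\sum_j\mathsf E\,\Xi_{ij}^p$, and let $b_1$ be the largest of these numbers. For one of the two signs, $\theta_\pm\sum_jH_{1j}(\theta_\pm)^p\le(1-c\sigma)b_1^p$. Form $T$ from $(\theta_+,\theta_-,1/m,\dots,1/m)$ and from $(\theta_-,\theta_+,1/m,\dots,1/m)$. Since $\theta_+^{-q/p}+\theta_-^{-q/p}=2m^{q/p}+O(\sigma^2)$, the two values of $\|T\|^q$ sum to at most
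$$(2m^{q/p}+O(\sigma^2))|\Xi|^q-c'\sigma b_1^q.$$
Here $b_1^q\ge|\Xi|^q/m$, and $c'>0$ and the implied constants are independent of $\Xi$. A small fixed $\sigma$ gives $\gamma<m^{1/p}$. $\square$

**Theorem 2.** *If $\alpha>\gamma$, then $h(n,\alpha)=\Theta(n)$. If $1\le\alpha<\gamma$, then $h(n,\alpha)\ge\exp(n^c)$ for some $c>0$ and all large $n$.*

*Proof.* Take $X=\{0,e_1,\dots,e_n\}$ and let all entries of $C$ be $-1$. Then $\rho\ge(n/m)^{1/p}$ and $\varphi_k\le k^{1/p}$. Hence $h(n,\alpha)=\Omega(n)$ for every $\alpha$.

Let $\alpha>\gamma$. Apply Lemma 2 with $k=\lceil An/\varepsilon\rceil$, and fix $(S,d)\in\mathcal F$. When $U$ covers this pair, let $\iota$ be the least index of a covering row. When it does not, draw $\iota$ independently from the law that $\iota$ has conditionally on covering. Then $\iota$ is independent of the event of covering, so $\mathsf E[U_i(S)\mid\iota=i]\ge(1-\varepsilon)d_i$. Thus $(S,(1-\varepsilon)d)$ is admissible for $U$, and
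$$\kappa(\mathcal F)\le\frac{\gamma|U|}{1-\varepsilon}\le\gamma\,\frac{1+2\varepsilon}{1-\varepsilon}\,r\le\alpha r$$
for small $\varepsilon$. This proves the first assertion.

Now let $\alpha<\gamma$. Choose $\Xi$, $R_0$ and $R_1$ with $|\Xi|<R_0$ and $\alpha R_0<R_1<\tau(\Xi)$. Let $\pi_j$ be the law of column $j$, and let $G$ be the largest possible entry. We construct the data for Lemma 3.

*Step 1: a finite list of pairs.* Every $\bar T\ge0$ of norm at most $R_1$ fails an admissible pair $(a,d)$. Necessarily $d>0$, and we scale the pair so that $\sum d_i=1$. By compactness, there are a finite list of such pairs and a number $\zeta\in(0,1/3)$ such that every such $\bar T$ satisfies
$$\bar Ta<(1-3\zeta)d\tag{3}$$
for some listed pair.

For each listed pair fix $\Xi'$ and $\iota$. Put $\theta_i=\Pr(\iota=i)$, and let $\pi_{j|i}$ be the law of column $j$ of $\Xi'$ given $\iota=i$. Then
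$$\sum_i\theta_i\pi_{j|i}=\pi_j,\qquad G\sum_ja_j\ge\sum_ja_j\,\mathsf E_{v\sim\pi_{j|i}}v_i\ge d_i\quad(\theta_i>0).\tag{4}$$
Take $B$ from Lemma 4, with error $\zeta$ times the least component of any listed $d$.

*Step 2: the random matrix.* Let $t$ be a large constant, put $\lambda=t^{-2/3}$, and let $K\to\infty$. Let $J$ be the set of triples $y=(j,e,v)$ with $j\in N_\nu$, $e\in N_K^t$ and $v=(v^1,\dots,v^t)\in(\operatorname{supp}\pi_j)^t$. Put
$$w_y=K^{-t}\prod_l\pi_j(v^l),\qquad D=K^{2t+2},\qquad s=K^{t+1}.$$
Create $D_y=\lceil Dw_y\rceil$ columns, called the *copies* of $y$. Note that $|J|=o(s)$ and $s=o(D_y)$. The total number of columns is $M=\Theta(D)$.

Mark each element of $N_K$ independently with probability $\lambda$. At every copy of $y$, the column of $U$ is $U^y=v^l$, where $l$ is the first position with $e_l$ marked. If there is no such position, put $U^y=G\mathbf 1$.

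With probability tending to 1, at least $\lambda K/2$ elements are marked. In that case
$$\|U_i\|_p^p\le D\Big(\sum_j\mathsf E\,\Xi_{ij}^p+\nu G^p(1-\lambda/2)^t\Big)+|J|G^p.$$
Fix $t$ so large that $\lambda B\sqrt t\le\zeta/2$ and that this bound gives $\|U\|\le r=D^{1/p}R_0$ for large $K$.

Put $c_0=\zeta^2/(2(tB2^t)^2)$. Let $\mathcal F$ consist of all pairs $(S,s(1-2\zeta)d)$, with $d$ listed, that $U$ fails with probability at most $e^{-c_0K}$. The listed vectors have equal sums, so distinct ones are incomparable. It remains to show that any $T\ge0$ with $\|T\|<R=D^{1/p}R_1$ fails a pair of $\mathcal F$.

*Step 3: a fractional pair that $T$ fails.* Let $T^y$ be the average of the columns of $T$ at the copies of $y$. Let column $j$ of $\bar T$ be $\sum w_yT^y$, summed over the triples with first entry $j$. Jensen's inequality gives $\|\bar T\|\le R_1$. Choose a listed pair satisfying (3).

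Give $Z=N_K\times\{i:\theta_i>0\}$ the product of the uniform measure and $\theta$. For $(e,z)\in Z^t$, define a function on $J$ by
$$f^{e,z}(j,e,v)=a_j\prod_l\pi_{j|z_l}(v^l),$$
with value zero at triples having a different $e$. Put $F(e,z)=\sum_yf^{e,z}(y)T^y$. By (4), $\mathsf EF=\bar Ta$, so $\mathsf E\|F\|_1\le1$. Lemma 4 supplies $I$, $(e^0,z^0)$ and $\mu$. For $f=\mathsf E_\mu f^{e,z}$ we obtain
$$\sum_yf(y)T^y<(1-2\zeta)d.\tag{5}$$

*Step 4: $U$ almost always covers this pair.* For $u\in N_K$ put $g(u)=\sum_{l\in I}\mu(e_l=u)$. Then $g(u)\le tB2^t/K$ and $\sum_ug(u)\le B\sqrt t$. The sum of $g$ over the marked elements has mean at most $\zeta/2$. By Hoeffding's inequality, it exceeds $\zeta$ with probability at most $e^{-c_0K}$.

Fix a marking for which this sum is at most $\zeta$. With $\mu$-probability at least $1-\zeta$, no $e_l$ with $l\in I$ is marked. If some $e_l^0$ with $l\notin I$ is marked, take the first such $l$ and put $i=z_l^0$. Otherwise take any $i$ with $\theta_i>0$. In both cases (4) gives $\sum_yf^{e,z}(y)U_i^y\ge d_i$ on that $\mu$-event, for this one index $i$. Therefore
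$$\sum_yf(y)U^y_i\ge(1-\zeta)d_i.\tag{6}$$

*Step 5: rounding.* For each $y$, consider weights in $[0,1]$ on the copies of $y$ subject to two conditions. Their sum is $sf(y)$, and the weighted sum of the columns of $T$ is $sf(y)T^y$. Equal weights satisfy these $m+1$ equations, because $sf(y)\le D_y$ for large $K$. A vertex of the resulting polytope has at most $m+1$ fractional coordinates.

Choose such a vertex for every $y$, and let $S$ be the set of all copies of weight 1. By (5), $T$ fails $(S,s(1-2\zeta)d)$. Whenever (6) holds and $K$ is large,
$$U_i(S)\ge s(1-\zeta)d_i-(m+1)G|J|\ge s(1-2\zeta)d_i.$$
So this pair belongs to $\mathcal F$.

Lemma 3 now gives $h(n,\alpha)\ge e^{c_0K}/2$ once $n$ exceeds a constant multiple of $K^{2t+2}$. $\square$

**Theorem 3.** *We have $h(n,\alpha)\le\exp(O(\sqrt n\ln n))$ in each of the following cases: (a) $\alpha>2^{1/p}$; (b) $m=2$ and $\alpha>1$.*

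*Proof.* Apply Lemma 2 with a small $\varepsilon<1/(m+1)$ and $k=\lceil\exp(A'\sqrt n\ln n)\rceil$, where $A'$ is a large constant. Call a component $d_i$ *small* if $d_i\le\sqrt n$, and *large* otherwise.

First consider the pairs having a small component. Those with $|S|\ge\sqrt n$ are always covered, since $U_{ij}\ge1$. For the others, the event of failure depends only on $S$ and the integers $\min(\lceil d_i\rceil,\lfloor W\rfloor+1)$. There are at most $(n+1)^{\sqrt n}(W+2)^m$ such events. So some value $U^0$ of $U$ covers every pair having a small component.

Next put $\Phi(V)=\sum V_{ij}\ln V_{ij}$. On the convex hull of the values of $U$ we have $0\le\Phi\le W\ln W$. Among the events of positive probability determined by $U$, choose $\mathcal E$ maximizing
$$\Psi(\mathcal E)=\Phi(\mathsf E[U\mid\mathcal E])+\tfrac12\varepsilon^3\sqrt n\,\ln\Pr(\mathcal E).$$
Put $V=\mathsf E[U\mid\mathcal E]$. Comparison with the sure event gives $\Pr(\mathcal E)\ge\exp(-O(\sqrt n\ln n))$. Hence, for large $A'$, each pair is failed with conditional probability at most $\varepsilon$.

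We claim that
$$d_i>\sqrt n,\quad V_i(S)<(1-\varepsilon)d_i\quad\Longrightarrow\quad\omega:=\Pr(U_i(S)\ge d_i\mid\mathcal E)<\varepsilon.\tag{7}$$
Suppose not; then $\varepsilon\le\omega<1$. Split $\mathcal E$ into the part where $U_i(S)\ge d_i$ and the rest. Let $V^1$ and $V^0$ be the respective conditional means of $U$. Then
$$\omega\Phi(V^1)+(1-\omega)\Phi(V^0)-\Phi(V)=\omega\Delta(V^1)+(1-\omega)\Delta(V^0),$$
where $\Delta(V')=\sum_{l,j}\big(V'_{lj}\ln(V'_{lj}/V_{lj})-V'_{lj}+V_{lj}\big)$ has nonnegative terms.

Put $u=V_i(S)/V_i^1(S)<1-\varepsilon$. The log-sum inequality, applied to row $i$ and the columns in $S$, gives
$$\Delta(V^1)\ge V_i^1(S)(u-1-\ln u)>\tfrac12\varepsilon^2\sqrt n.$$
So the split raises the first term of $\Psi$ on average by more than $\frac12\varepsilon^3\sqrt n$. It lowers the second term on average by at most $\frac12\varepsilon^3\sqrt n\ln2$. This contradicts maximality and proves (7).

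It follows that $V^*=V/(1-m\varepsilon)$ covers every pair with at most one small component. This is clear if $V_i(S)\ge(1-\varepsilon)d_i$ for some large $d_i$. Otherwise, by (7), each row with a large component covers the pair with conditional probability less than $\varepsilon$. Then a small component $d_l$ must exist, and row $l$ covers the pair with conditional probability at least $1-m\varepsilon$. Hence $V_l(S)\ge(1-m\varepsilon)d_l$.

The entrywise maximum of $U^0$ and $V^*$ therefore covers $\mathcal F$. Its row norms are at most $2^{1/p}b_i/(1-m\varepsilon)$, which proves (a).

Let $m=2$. If every pair has a small component, then $U^0$ covers $\mathcal F$. Otherwise some pair has two large components. In that case no pair has two small components, because one efficient solution cannot dominate another. So $V^*$ covers $\mathcal F$. Either way $\kappa(\mathcal F)\le(1+2\varepsilon)r/(1-2\varepsilon)$, which proves (b). $\square$

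**Theorem 4.** *(a) For $m\ge2$ there is $\alpha_1>1$ such that $h(n,\alpha)\ge\exp(\Omega(\sqrt n))$ for $1\le\alpha<\alpha_1$. If $p=1$, one may take $\alpha_1=m$.*

*(b) For $m\ge3$ there is $\alpha_2>1$ such that $h(n,\alpha)\ge\exp(\Omega(n))$ for $1\le\alpha<\alpha_2$. If $p=1$, one may take $\alpha_2=2-1/(m-1)$.*

*Proof.* Both constructions use constants $\beta\ge0$ and $\varepsilon,\eta\in(0,1)$. In both we consider only matrices $T$ of norm $O(M^{1/p})$. These satisfy $T_i(S)=O(M)$, so they never meet a component $d_i\ge M^2$ when $M$ is large.

(a) Fix an integer $Q\ge m^2$. Let $\Theta$ be the set of probability vectors in $\mathbf R^m$ whose components are positive multiples of $1/Q$. For a large prime $\ell$, let the columns be the $M=\ell^2$ points of the affine plane over $\mathbf F_\ell$. Assign distinct directions to the members of $\Theta$, and choose one more, *spare*, direction.

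Colour the lines of direction $\theta$ independently, using colour $i$ with probability $\theta_i$. Put $U_{ij}=\beta+Y_{ij}$, where
$$Y_{ij}=\prod_{\theta\in\Theta}\frac{\mathbf 1[\text{the line through }j\text{ of direction }\theta\text{ has colour }i]}{\theta_i}.$$
These variables are bounded by a constant and have mean 1. With $\sigma=\lceil\eta\ell\rceil$, let $\mathcal F$ consist of two kinds of pairs:

- $S$ is a $\sigma$-subset of a line of direction $\theta$, and $d_i=\sigma(\beta+(1-\varepsilon)/\theta_i)$ for all $i$;
- $S$ is a $\sigma$-subset of a spare line, one component is $d_i=\sigma(\beta+1-\varepsilon)$, and the others are $M^2$.

The distinct vectors $d$ are pairwise incomparable.

Two points of a line lie on no other common line. So, given that a line of direction $\theta$ has colour $i$, the variables $Y_{ij}$ along it are independent with mean $1/\theta_i$. Along a spare line they are independent with mean 1. By Hoeffding's inequality, $U$ fails each pair with probability $e^{-\Omega(\ell)}$.

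Each column is independent of all but $O(\ell)$ others. Chebyshev's inequality therefore gives, with probability tending to 1,
$$\|U\|\le(u+o(1))\,m^{1/q}M^{1/p},\qquad u=\max_i(\mathsf E\,U_{ij}^p)^{1/p}.$$

Let $T$ cover $\mathcal F$. On a line of direction $\theta$, fewer than $\sigma$ points have $T_{ij}<\beta+(1-\varepsilon)/\theta_i$ for all $i$. On a spare line, for each $i$, fewer than $\sigma$ points have $T_{ij}<\beta+1-\varepsilon$. Hence, for all but $(|\Theta|+m)\eta M$ columns $j$, the numbers $t_i=(T_{ij}-\beta)/(1-\varepsilon)$ satisfy
$$t_i\ge1\quad(i\in N_m),\qquad\max_it_i\theta_i\ge1\quad(\theta\in\Theta).$$

These conditions imply $\sum t_i\ge m^2/(1+m/Q)$. This is clear if some $t_i\ge Q$. Otherwise, the largest multiples of $1/Q$ strictly below the numbers $1/t_i$ are positive. Their sum is less than 1, since otherwise they could be decreased to some $\theta\in\Theta$ with all $t_i\theta_i<1$. Thus $\sum1/t_i<1+m/Q$, and the Cauchy–Schwarz inequality gives the claim.

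The norm of $T$ is at least $m^{1/q}M^{1/p}$ times its average entry. So $\|T\|\ge v\,m^{1/q}M^{1/p}$, where
$$v=\big(1-(|\Theta|+m)\eta\big)\Big(\beta+\frac{(1-\varepsilon)m}{1+m/Q}\Big).$$
Lemma 3 and Bertrand's postulate prove (a) for every $\alpha<v/u$.

If $p=1$, take $\beta=0$. Then $u=1$, and $v$ can be made arbitrarily close to $m$. For general $p$, take $Q=4m^2$ and $\varepsilon=1/10$, so that the last fraction is at least $8/5$. Since $u=\beta+1+O(1/\beta)$ as $\beta\to\infty$, a large $\beta$ and then a small $\eta$ give $v>u$.

(b) Put $m'=m-1$. Colour $M$ columns independently and uniformly with the colours $N_{m'}$. Put $U_{ij}=\beta+\mathbf 1[j\text{ has colour }i]$ for $i\le m'$, and $U_{mj}=0$. With $\sigma=\lceil\eta M\rceil$, take two kinds of pairs:

- $S=\{j\}$ and $d=(\beta+1,\dots,\beta+1,2M^2)$;
- $|S|=\sigma$, one component with $i\le m'$ is $d_i=\sigma(\beta+(1-\varepsilon)/m')$, and the others are $M^2$.

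For large $M$ the distinct vectors $d$ are pairwise incomparable. The matrix $U$ always covers pairs of the first kind. It fails each pair of the second kind with probability $e^{-\Omega(M)}$. With probability tending to 1, its norm is at most $(u+o(1))(m')^{1/q}M^{1/p}$, where $u=(\mathsf E\,U_{1j}^p)^{1/p}$.

Let $T$ cover all the pairs. In all but $m'\eta M$ columns, the first $m'$ entries are at least $\beta+(1-\varepsilon)/m'$, and one of them is at least $\beta+1$. Hence $\|T\|\ge v\,(m')^{1/q}M^{1/p}$, where
$$v=(1-m'\eta)\Big(\beta+\frac1{m'}+\frac{(m'-1)(1-\varepsilon)}{(m')^2}\Big).$$
Lemma 3 proves (b) for every $\alpha<v/u$.

For $p=1$ and $\beta=0$, this ratio approaches $2-1/m'$ as $\varepsilon,\eta\to0$. For general $p$ we have $u=\beta+1/m'+O(1/\beta)$. Since $m'\ge2$, a large $\beta$ and then a small $\eta$ give $v>u$. $\square$

## 5 Corollaries

Theorems 1–4 and the trivial bound $h(n,\alpha)\le2^n$ give the following statements.

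**Corollary 1.** *Let $p<\infty$. For every fixed $\alpha>1$ sufficiently close to 1, depending on $m$, $p$ and $q$,*
$$h(n,\alpha)=\begin{cases}\Theta(n)&\text{if }m=1,\\ \exp(n^{1/2+o(1)})&\text{if }m=2,\\ \exp(\Theta(n))&\text{if }m\ge3.\end{cases}$$

**Corollary 2.** *Let $p=1$ and $m\ge3$. For every $q$,*
$$h(n,\alpha)=\begin{cases}\Theta(n)&\text{if }\alpha>m,\\ \exp(n^{1/2+o(1)})&\text{if }2<\alpha<m,\\ \exp(\Theta(n))&\text{if }1\le\alpha<2-1/(m-1).\end{cases}$$
*For $p=1$ and $m=2$, the first line holds for $\alpha>2$ and the second for $1<\alpha<2$.*

The next corollary should be compared with the factor $n^{1/p}m^{1/q}$ that [5] gives for one competitor.

**Corollary 3.** *For $p<\infty$ and $\varepsilon>0$, some $k=O(n)$ satisfies*
$$\varphi_k\le\rho\le(m^{1/p}+\varepsilon)\varphi_k$$
*for all non-trivial problems. If $p=1$ or $q=\infty$, no factor smaller than $m^{1/p}$ is attainable with $k=\exp(n^{o(1)})$. If $m\ge2$, $p>1$ and $q<\infty$, some factor smaller than $m^{1/p}$ is attainable with $k=O(n)$.*

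The assumption $p<\infty$ is essential. For $p=\infty$, covers may be taken with constant rows, so they are vectors in $\mathbf R_+^m$. Let $\kappa=\kappa(\mathcal F(x))>0$ and $0<\varepsilon<1$. For every point of the grid $(\varepsilon\kappa/m)\mathbf Z_+^m$ of norm less than $\kappa$, choose a pair that it fails. Rounding up to the grid shows that any cover of the chosen pairs has norm at least $(1-\varepsilon)\kappa$. Thus $h(n,1/(1-\varepsilon))\le(m/\varepsilon+1)^m$ for all $n$.

We have not found a closed form for $\gamma$ outside the equality cases of Theorem 1. The behaviour at $\alpha=\gamma$ for $m\ge2$ also remains open, as does the need for the factor $\ln n$ in Theorem 3.
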